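# The Budgeted Bellman Operator in Continuous State Space: Uniqueness, Convergence and the Exact Optimality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A Budgeted Markov Decision Process asks for a single policy that solves a cost-constrained problem for every budget. Carrara et al. (2019) introduced a Bellman operator for this problem, showed that it is not a contraction, and left open whether its fixed point is unique and whether value iteration converges. We answer both questions on arbitrary measurable state spaces. When the budgets cover the range of costs, the operator has exactly one fixed point and is a $\gamma$-contraction on an explicit invariant set. Value iteration converges to this point if and only if it does so at the two extreme budgets. With bounded transition densities, the convergence is geometric for almost every linear perturbation of the signals. Contrary to the original claim, the fixed point need not be optimal, and we determine its worst case. With rewards in $[0,1]$, a zero-cost action in every state and an interval of budgets, it earns at least $\frac{1-\gamma}{2}(V_r^*)^2$, and the constant is optimal.

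## 1 Introduction

Consider a Markov Decision Process with a measurable state space $\mathcal S$, a finite action set $\mathcal A$, dynamics $P$ and a discount $\gamma\in(0,1)$. It emits a bounded measurable signal $R=(R_r,R_c)$ made of a reward and a cost, with discounted returns $G_r$ and $G_c$. The *Constrained Markov Decision Process* (CMDP; Altman, 1999) with budget $\beta$ is the problem

$$\max_\pi\ \mathbb E^\pi[G_r\mid s_0=s]\quad\text{subject to}\quad \mathbb E^\pi[G_c\mid s_0=s]\le\beta .$$

A *Budgeted Markov Decision Process* (BMDP; Boutilier and Lu, 2016) asks for one policy that takes $\beta$ as an input and solves all these problems together.

Carrara et al. (2019) proposed a Budgeted Bellman Optimality operator $\mathcal T$ that can be estimated from single transitions, and built the Budgeted Fitted-Q algorithm (BFTQ) on it. Their Theorem 1 and Proposition 2 state that the optimal action-value function is a fixed point of $\mathcal T$ whose greedy policy is optimal at every state and budget. Their Theorem 2 shows that $\mathcal T$ is not a contraction, so they obtain neither uniqueness nor convergence. They conjecture that $\mathcal T$ contracts on a class of Lipschitz functions, a statement that appears as a theorem in the conference version.

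We strengthen this theory and correct it where necessary.

1. If the budgets cover the range of costs, $\mathcal T$ has exactly one fixed point. We identify the control problem it solves and a set on which $\mathcal T$ is a $\gamma$-contraction (Theorem 1).
2. The optimality claim is true for deterministic dynamics with an interval of budgets, and false in general. We replace it by a guarantee that is tight at every level of the optimal value (Theorem 2).
3. We give a necessary and sufficient condition for the convergence of Budgeted Value Iteration, with geometric rates that tolerate regression errors (Theorem 3, Corollary 1).

Proposition 1 shows that the covering and tie conditions cannot be removed, and refutes the Lipschitz conjecture. All proofs are in Appendix A.

## 2 Budgeted Dynamic Programming

Let $H=1/(1-\gamma)$ and $Pg(s,a)=\int g(s')P(ds'\mid s,a)$. All norms are supremum norms unless indicated. The budget set $\mathcal B\subset\mathbb R$ is compact, with minimum $\beta_-$ and maximum $\beta_+$. It may be an interval or a finite grid.

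A *budgeted policy* $\pi$ maps $(s,\beta)$ measurably to a distribution over pairs $(a,x)\in\mathcal A\times\mathcal B$. The action $a$ is played, and $x$ becomes the budget at the next state. We write $V^\pi(s,\beta)\in\mathbb R^2$ for the expected return and $Q^\pi(s,a,x)=R(s,a)+\gamma PV^\pi(\cdot,x)(s,a)$.

We use two lexicographic orders on points $q=(q_r,q_c)$. The maximum $\max^+$ prefers higher reward, then lower cost. The maximum $\max^-$ prefers lower cost, then higher reward. The *corners* of a compact convex set $Z\subset\mathbb R^2$ are $\max^\pm Z$. For $\beta\in\mathbb R$, let

$$\Gamma(Z,\beta)={\max}^+\{q\in Z:q_c\le\beta\}.$$

If this set is empty, we put $\Gamma(Z,\beta)=\max^-Z$. In other words, an infeasible budget is answered by the safest choice. Carrara et al. assume that this case does not arise.

**Definition 1 (Budgeted Bellman operator).** A *Q-function* is a bounded map $Q:\mathcal S\times\mathcal A\times\mathcal B\to\mathbb R^2$, measurable in $s$ and continuous in $x$. Set

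$$Z_Q(s)=\operatorname{conv}Q(s,\mathcal A,\mathcal B),\qquad V_Q(s,\beta)=\Gamma(Z_Q(s),\beta),$$

$$\mathcal TQ(s,a,x)=R(s,a)+\gamma PV_Q(\cdot,x)(s,a).$$

A policy is *greedy* for $Q$ if the mean of $Q(s,\cdot,\cdot)$ under $\pi(\cdot\mid s,\beta)$ is $V_Q(s,\beta)$.

This is the operator of Carrara et al. Their Q-functions also take the current budget as an argument. We omit it because $\mathcal TQ$ never depends on it.

Let $K(s)$ be the set of expected returns from $s$ of all history-dependent randomised policies. It is compact and convex (Lemma 2). The CMDP optimum is $V^*(s,\beta)=\Gamma(K(s),\beta)$. We denote the corners of $K(s)$ by

$$q^-(s)=(u(s),m(s)),\qquad q^+(s)=(v(s),M(s)).$$

Thus $m$ is the least achievable cost, and $M$ is the least cost of achieving the largest reward $v$. By Lemma 1, $V_c^*(s,\beta)=\operatorname{clip}(\beta;m(s),M(s))$, the projection of $\beta$ on $[m(s),M(s)]$.

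**Assumption 1 (Covering).** $(1-\gamma)\beta_-\le R_c\le(1-\gamma)\beta_+$.

This can always be arranged by adding two points to $\mathcal B$. Under Assumption 1, $\mathcal T$ preserves the set $\mathcal Q$ of Q-functions with $\beta_-\le Q_c\le\beta_+$.

**Definition 2 (Calibration).** A budgeted policy is *calibrated* if $V_c^\pi=V_c^*$ on $\mathcal S\times\mathcal B$. The set $\mathcal C$ of *calibrated Q-functions* consists of the $Q\in\mathcal Q$ such that, for all $(s,a,x)$,

$$Q_c(s,a,x)=R_c(s,a)+\gamma PV_c^*(\cdot,x)(s,a),\qquad Q(s,a,x)\in K(s),$$

$$Q(s,a,\beta_\pm)=R(s,a)+\gamma Pq^\pm(s,a).$$

A calibrated policy respects every feasible budget and spends exactly what an optimal policy would spend.

**Theorem 1 (Budgeted Bellman Optimality).** *Under Assumption 1:*

1. *Exactly one Q-function $Q^\dagger$ satisfies $\mathcal TQ^\dagger=Q^\dagger$. Write $V^\dagger=V_{Q^\dagger}$.*
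2. *The set $\mathcal C$ is non-empty, closed and $\mathcal T$-invariant, and it contains $Q^\dagger$. On $\mathcal C$, the operator $\mathcal T$ is a $\gamma$-contraction.*
3. *Every greedy policy $\pi$ of a function $Q\in\mathcal C$ is calibrated, and $V_r^\pi\ge V_r^\dagger-2H\|Q-Q^\dagger\|$.*
4. *At every $(s,\beta)\in\mathcal S\times\mathcal B$, $V_r^\dagger(s,\beta)$ is the maximum of $V_r^\pi(s,\beta)$ over calibrated policies. Every greedy policy of $Q^\dagger$ attains it.*

**Remark 1 (Why the fixed point is unique).** The fixed-point equation is triangular. At the budgets $\beta_\pm$ it is a closed equation for the corners. The corners determine the whole cost component. Once costs are fixed, the reward component solves an ordinary discounted Bellman equation.

We now compare $V^\dagger$ with $V^*$. For non-negative costs and $\beta_-=0$, the next assumption says exactly that every budget is feasible at every state.

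**Assumption 2 (Zero-cost action).** $\beta_-=0$, and $\min_aR_c(s,a)=0$ for every $s$.

Let $\Delta$ be the length of the longest gap of $\mathcal B$, so that $\Delta=0$ for an interval.

**Theorem 2 (Optimality of the greedy policy).** *Let Assumption 1 hold.*

1. *If some budgeted policy satisfies $V^\pi=V^*$ on $\mathcal S\times\mathcal B$, then $V^\dagger=V^*$ there. This equality holds whenever $P$ is deterministic and $\mathcal B$ is an interval.*
2. *Suppose also Assumption 2 and $0\le R_r\le1$. For all $s$, $\beta\ge0$ and $\kappa>0$,*

$$V_r^\dagger(s,\beta+\gamma H\Delta)\ge\frac{V_r^*(s,\beta)^2}{2H},\qquad V_r^\dagger(s,\kappa\beta+\gamma H\Delta)\ge V_r^*(s,\beta)-\frac H{2\kappa}.\tag{1}$$

3. *For all $p\in(0,1]$, $\kappa\ge1$ and $\varepsilon>0$, some finite BMDP satisfies the hypotheses of part 2 with $\Delta=0$ and has a state $s$ and a budget $\beta$ with*

$$V_r^*(s,\beta)\ge(p-\varepsilon)H,\qquad V_r^\dagger(s,\kappa\beta)\le(\kappa p^2/2+\varepsilon)H .$$

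*Moreover, for each fixed $\gamma$, the ratio $V_r^\dagger/V_r^*$ can be arbitrarily small with four states.*

Taking $\kappa=1$ shows that the first bound in (1) is tight for every value of $V_r^*/H$. Taking $p=1/\kappa$ shows that the second is tight for every $\kappa\ge1$.

**Remark 2 (The original claim).** By parts 1 and 3, there may be no budgeted policy that is optimal at all states and budgets. Hence Theorem 1 and Proposition 2 of Carrara et al. cannot both hold as stated. Their proof moves a constrained maximum inside the expectation over $s'$. This imposes the same budget at every successor, whereas the CMDP constrains only the average over successors.

**Budgeted Value Iteration.** This algorithm iterates $Q_{k+1}=\mathcal TQ_k$. By Theorem 1 it converges at rate $\gamma^k$ from any start in $\mathcal C$, and all its greedy policies respect all feasible budgets. An explicit such start, built from the two corners alone, is

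$$Q^{\rm chord}(s,a,x)=R(s,a)+\gamma\int\Gamma\big([q^-(s'),q^+(s')],x\big)\,P(ds'\mid s,a).\tag{2}$$

Outside this setting, several things can fail. Carrara et al. define $\mathcal L_\gamma$ as the set of $Q$ for which there is $L<1/\gamma-1$ such that $|Q_r(s,\bar a)-Q_r(s,\bar a')|\le L|Q_c(s,\bar a)-Q_c(s,\bar a')|$ for all $s$ and all $\bar a,\bar a'\in\mathcal A\times\mathcal B$.

**Proposition 1 (Counterexamples).**

1. *Without Assumption 1, $\mathcal T$ can have no fixed point, and it can have exactly two. Both occur with four states, $\mathcal B=[0,1]$ and Assumption 2.*
2. *Under Assumptions 1 and 2, value iteration from $Q_0=0$ can oscillate forever in a finite BMDP.*
3. *If $|\mathcal A|\ge2$ and $1\in\mathcal B$, then $\mathcal T$ is discontinuous on $\mathcal L_\gamma$. In particular, it is not a contraction there.*

## 3 Budgeted Reinforcement Learning

BFTQ starts from an uncalibrated function and computes each backup by regression. We therefore study any sequence with

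$$Q_k\in\mathcal Q,\qquad\|Q_{k+1}-\mathcal TQ_k\|\le\varepsilon_k.\tag{3}$$

Clipping the predicted cost to $[\beta_-,\beta_+]$ ensures membership in $\mathcal Q$ and does not increase the error.

### 3.1 When does value iteration converge?

The oscillation in Proposition 1 comes from a tie at a corner. We measure how close a problem is to such a tie by

$$\psi^+(s,t)=\max\{|q_c-M(s)|:q\in K(s),\ q_r\ge v(s)-t\},$$

$$\psi^-(s,t)=\max\{|q_r-u(s)|:q\in K(s),\ q_c\le m(s)+t\},$$

and we set $\Psi^\pm(t)=\sup_{s,a}P\psi^\pm(\cdot,t)(s,a)$. The BMDP has *no ties* if $\psi^\pm(\cdot,0)=0$. This means that, from each state, all reward-maximising policies have the same cost and all cost-minimising policies have the same reward.

**Theorem 3 (Convergence).** *Let Assumption 1 and (3) hold, and let $\alpha,\alpha'\in(0,1]$.*

1. *Suppose $\varepsilon_k\to0$. Then $\max_x\|Q_k(s,a,x)-Q^\dagger(s,a,x)\|\to0$ for all $(s,a)$ if and only if $Q_k(s,a,\beta_\pm)\to Q^\dagger(s,a,\beta_\pm)$ for all $(s,a)$. This is always the case when there are no ties.*
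2. *Suppose $\Psi^+(t)=O(t^\alpha)$ and $\Psi^-(t)=O(t^{\alpha'})$ on $t\ge0$, and $\varepsilon_k\le\varepsilon\le1$. Then, for $k\ge1$,*

$$\|Q_k-Q^\dagger\|=O\big(k\gamma^{\alpha\alpha'k}+\varepsilon^{\alpha\alpha'}\big).$$

3. *Suppose Assumption 2, that all non-zero costs are at least some $c_0>0$, and that $\Psi^+(t)=O(t^\alpha)$. Then exact value iteration from $Q_0=0$ satisfies $\|Q_k-Q^\dagger\|=O(k\gamma^{\alpha k})$.*

*The implied constants do not depend on $k$ or $\varepsilon$.*

Part 3 allows many zero-cost actions with different rewards. In a finite BMDP each $K(s)$ is a polygon, so the absence of ties gives $\alpha=\alpha'=1$ and the bound $O(k\gamma^k+\varepsilon)$.

### 3.2 Generic problems

In a connected state space, the gap between the two best actions usually vanishes somewhere. Theorem 3 needs the corners to be sharp only on average, and this holds generically.

**Corollary 1 (Generic geometric convergence).** *Suppose $P(\cdot\mid s,a)\le D\mu$ for all $(s,a)$, for some probability measure $\mu$ and constant $D$.*

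1. *For Lebesgue-almost every $2\times2$ matrix $W$, the BMDP with signal $WR$ has $\Psi^\pm(t)=O(\sqrt t)$. If it satisfies Assumption 1, every sequence (3) with $\varepsilon_k\le\varepsilon\le1$ has error $O(k\gamma^{k/4}+\varepsilon^{1/4})$.*
2. *Let Assumptions 1 and 2 hold, with non-zero costs bounded away from zero. For almost every $\theta\in\mathbb R$, exact value iteration from $Q_0=0$ with reward $R_r-\theta R_c$ and cost $R_c$ has error $O(k\gamma^{k/2})$.*

The error is measured to the fixed point of the perturbed problem, and the constants depend on $W$ or $\theta$.

## 4 Discussion

The closest work is that of Carrara et al. (2019), whose operator we study unchanged. We know of no earlier proof that it has a unique fixed point, and of no earlier valid convergence theorem or optimality guarantee for it.

Other recursions do reach $V^*$. Some assign a separate threshold to each successor (Piunovskiy and Mao, 2000; Chen and Blankenship, 2004; Boutilier and Lu, 2016). Others propagate sets of values or scalarisation weights (Barrett and Narayanan, 2008; Yang et al., 2019). Recent set-valued fixed-point theories for finite models are given by Feinstein et al. (2026) and, under constraints on every subprocess, by Gan and Mandal (2026). These results concern different operators and do not say what BFTQ computes. Our Lemma 2 is folklore in this literature.

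Haviv (1996) observed that constrained problems violate Bellman's principle, and Chong et al. (2012) explained that the threshold must depend on the state reached. The mechanism behind Remark 2 is therefore known, and Theorem 2 gives its exact worst-case price. The update $t\mapsto(t-c)/\gamma$ in our proof is the usual remaining-budget rule (Sootla et al., 2022). Brahmanage and Kumar (2026) prove feasibility for a successor-dependent variant of it.

Lee et al. (2021) showed that fixed points can fail to exist for deterministic policies under a fixed threshold. Proposition 1 shows that randomisation and an interval of budgets do not prevent this. The sensitivity of lexicographic value iteration to ties is also known (Gábor et al., 1998; Skalse et al., 2022). Theorem 3 shows that it is the only obstacle to convergence.

Our results concern one cost signal and $\gamma<1$. Theorem 3 takes the uniform regression errors as given and does not bound them for neural networks.

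## 5 Conclusion

When the budgets cover the range of costs, the budgeted Bellman equation has a unique solution, which is the value of the best calibrated policy. Value iteration finds it from every calibrated start, and from any start in $\mathcal Q$ when there are no ties. This solution can fall short of the constrained optimum because one budget is passed to all successors. With a zero-cost action and an interval of budgets, a normalised optimum $p$ guarantees a normalised reward $p^2/2$, and no more in the worst case.

# Appendices

**Outline.** Section A.1 collects three elementary lemmas. Sections A.2 to A.6 prove the results in the order in which they were stated. We write $b\vee b'=\max(b,b')$.

## A Proofs of Main Results

### A.1 Preliminary lemmas

**Lemma 1 (Greedy values).** *Let $Z$ be compact and convex, with corners $(u_Z,m_Z)=\max^-Z$ and $(v_Z,M_Z)=\max^+Z$. The function $f_Z(b)=\max\{q_r:q\in Z,\ q_c\le b\}$ is concave, non-decreasing and continuous on $[m_Z,\infty)$, and*

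$$\Gamma(Z,\beta)=\big(f_Z(\beta\vee m_Z),\ \operatorname{clip}(\beta;m_Z,M_Z)\big).$$

*Proof.* Concavity and monotonicity are immediate. Compactness gives upper semicontinuity, so $f_Z$ is continuous, including at $m_Z$. It first reaches its maximum at $M_Z$, so by concavity it is strictly increasing on $[m_Z,M_Z]$. For $b$ in this interval, every maximiser therefore has cost exactly $b$. Outside this interval, $\Gamma$ returns a corner. ∎

If $\sigma_Z$ is the support function of $Z$, then $f_Z(b)=\inf_{\lambda\in\mathbb Q_+}[\sigma_Z(1,-\lambda)+\lambda b]$. Hence $f_Z$, the corners and $\Gamma$ are measurable in $s$ whenever $\sigma_Z$ is. This applies to $Z_Q(s)$, so $\mathcal T$ maps Q-functions to Q-functions by dominated convergence. It also applies to linear images of $K(s)$, which gives the measurability of $\psi^\pm$. Each $V_Q(s,\beta)$ is a mixture of three values of $Q(s,\cdot,\cdot)$. Filippov's implicit function theorem (Aliprantis and Border, 2006, Theorem 18.17) selects this mixture measurably, so greedy policies exist.

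For $w\in\mathbb R^2$, let $h(s,w)$ be the optimal value for the scalar reward $\langle w,R\rangle$. It is the unique bounded measurable solution of

$$h(s,w)=\max_a\big[\langle w,R(s,a)\rangle+\gamma Ph(\cdot,w)(s,a)\big].\tag{4}$$

**Lemma 2 (Achievable values).** *The set $K(s)$ is compact and convex, with support function $h(s,\cdot)$. Its extreme points are values of stationary deterministic policies. If $q(s')\in K(s')$ is a measurable selection, then $R(s,a)+\gamma Pq(s,a)\in K(s)$. Finally, $q^\pm$ is the unique bounded measurable solution of*

$$q^\pm(s)={\max_a}^\pm\big[R(s,a)+\gamma Pq^\pm(s,a)\big].\tag{5}$$

*Proof.* The closed convex hull $\bar K(s)$ of $K(s)$ has support function $h(s,\cdot)$. Fix linearly independent $w,w'$, and let $h'(s)$ be the right derivative of $z\mapsto h(s,w+zw')$ at $0$. It is the maximum of $\langle w',\cdot\rangle$ on the face of $\bar K(s)$ exposed by $w$. Difference quotients are bounded and $\mathcal A$ is finite, so differentiating (4) gives

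$$h'(s)=\max_{a\in\mathcal A_w(s)}\big[\langle w',R(s,a)\rangle+\gamma Ph'(s,a)\big],\tag{6}$$

where $\mathcal A_w(s)$ is the set of maximisers in (4).

A stationary deterministic policy that maximises (6) attains the lexicographic maximum of $(\langle w,\cdot\rangle,\langle w',\cdot\rangle)$ on $\bar K(s)$. Every extreme point of a planar compact convex set is such a maximum. Randomising at time zero among three of these policies gives $K(s)=\bar K(s)$.

The statement on selections follows from (4). Equation (5) is the pair (4), (6) for the relevant coordinate directions. Its solution is unique, since (4) and then (6) are fixed-point equations of $\gamma$-contractions. ∎

**Lemma 3 (Corners).** *Let Assumption 1 hold, let $Q\in\mathcal Q$, and put $z_Q^\pm(s)=\max^\pm Z_Q(s)$. Then*

$$\mathcal TQ(\cdot,\cdot,\beta_\pm)=R+\gamma Pz_Q^\pm,\qquad z_{\mathcal TQ}^\pm(s)={\max_a}^\pm\big[R(s,a)+\gamma Pz_Q^\pm(s,a)\big].$$

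*Proof.* All costs in $Z_Q(s)$ lie in $[\beta_-,\beta_+]$, so $V_Q(s,\beta_\pm)=z_Q^\pm(s)$. This gives the first identity. For every $x$, the point $V_Q(s',x)$ is at most $z_Q^\pm(s')$ in the corresponding lexicographic order. Expectations and convex combinations preserve these orders, which gives the second identity. ∎

### A.2 Theorem 1

*Proof.* Write $C(s,a,x)=R_c(s,a)+\gamma PV_c^*(\cdot,x)(s,a)$.

**Step 1: $\mathcal C$ is non-empty, closed and invariant.** The segment $[q^-(s),q^+(s)]$ lies in $K(s)$ and has the same corners. Lemmas 1 and 2 then show that the function (2) belongs to $\mathcal C$. The conditions defining $\mathcal C$ are preserved by uniform limits.

Let $Q\in\mathcal C$. Then $Z_Q(s)\subset K(s)$. By (5), $Z_Q(s)$ contains $q^\pm(s)$, so these are its corners. Lemma 1 gives

$$V_{Q,c}=V_c^*,\qquad V_Q(s,\beta_\pm)=q^\pm(s),\qquad V_Q(s,x)\in K(s).$$

By Lemma 2, $\mathcal TQ\in\mathcal C$.

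**Step 2: contraction.** For $Q\in\mathcal C$,

$$V_{Q,r}(s,\beta)=\max\big\{\mathbb E_\rho Q_r(s,\cdot,\cdot):\ \mathbb E_\rho C(s,\cdot,\cdot)\le\beta\vee m(s)\big\},\tag{7}$$

where $\rho$ ranges over distributions on $\mathcal A\times\mathcal B$. The feasible set does not depend on $Q$. Hence $\|V_Q-V_{Q'}\|\le\|Q-Q'\|$ on $\mathcal C$, and $\mathcal T$ is a $\gamma$-contraction there. By Banach's theorem it has exactly one fixed point $Q^\dagger$ in $\mathcal C$.

**Step 3: every fixed point lies in $\mathcal C$.** Let $Q=\mathcal TQ$, and recall that $V_Q(s,x)\in Z_Q(s)$. We have $\sup Q_c\le(1-\gamma)\beta_++\gamma\sup Q_c$, and the symmetric bound for the infimum. Thus $Q\in\mathcal Q$.

For each $w$, the finite number $d_w=\sup_{s,a,x}[\langle w,Q(s,a,x)\rangle-h(s,w)]$ satisfies $d_w\le\gamma d_w$ by (4). Hence $d_w\le0$, and $Q(s,a,x)\in K(s)$.

By Lemma 3, the corners $z_Q^\pm$ solve (5), so they equal $q^\pm$. Lemma 1 gives $V_{Q,c}=V_c^*$. Therefore $Q=\mathcal TQ\in\mathcal C$. This proves parts 1 and 2.

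**Step 4: greedy policies.** Let $\pi$ be greedy for $Q\in\mathcal C$. Its evaluation operator is

$$\mathcal T^\pi Q'(s,a,x)=R(s,a)+\gamma\int\mathbb E_{\pi(\cdot\mid s',x)}Q'(s',\cdot,\cdot)\,P(ds'\mid s,a).$$

It is a $\gamma$-contraction on each coordinate separately, with fixed point $Q^\pi$. Since $\mathcal T^\pi Q=\mathcal TQ\in\mathcal C$, its cost coordinate fixes $C$. Hence $Q_c^\pi=C$ and $V_c^\pi=V_{Q,c}=V_c^*$.

With $e=\|Q-Q^\dagger\|$, we have $\|Q^\pi-Q\|\le H\|\mathcal TQ-Q\|\le H(1+\gamma)e$. It follows that

$$V_r^\pi\ge V_{Q,r}-H(1+\gamma)e\ge V_r^\dagger-2He .$$

**Step 5: optimality among calibrated policies.** Let $\pi$ be calibrated. Then $Q_c^\pi=C$, so $\pi(\cdot\mid s,\beta)$ is feasible in (7). Put $d=\sup(V_r^\pi-V_r^\dagger)$. Then $Q_r^\pi\le Q_r^\dagger+\gamma d$, and (7) gives $d\le\gamma d$. Hence $d\le0$. Step 4 with $Q=Q^\dagger$ shows that the bound is attained. ∎

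### A.3 Theorem 2

*Proof of part 1.* We always have $V_r^\dagger\le V_r^*$, because $Z_{Q^\dagger}(s)\subset K(s)$ and the two sets have the same corners. A policy with $V^\pi=V^*$ is calibrated, so Theorem 1 gives the reverse inequality.

Now let $\mathcal B$ be an interval, and let $(s,a)$ lead deterministically to $s_a$. Put $Q^*(s,a,x)=R(s,a)+\gamma V^*(s_a,x)$. By (4), $K(s)=\operatorname{conv}\bigcup_a(R(s,a)+\gamma K(s_a))$.

Each $q\in K(s_a)$ has $q_c\in\mathcal B$, and $V^*(s_a,q_c)$ has no less reward and no more cost than $q$. Thus every point of $K(s)$ is weakly dominated by a point of its subset $Z_{Q^*}(s)$. It follows that $V_{Q^*}=V^*$. So $Q^*$ is a fixed point, and it equals $Q^\dagger$. ∎

*Proof of part 2.* Here $m=0$. Put $\sigma=\gamma H\Delta$ and $F(s,t)=V_r^\dagger(s,t+\sigma)$ for $t\ge0$. This function is non-negative, non-decreasing and concave in $t$.

**Step 1: a one-step inequality.** If $c=R_c(s,a)\le t$, we claim that

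$$F(s,t)\ge R_r(s,a)+\gamma PF\big(\cdot,(t-c)/\gamma\big)(s,a).\tag{8}$$

Let $x$ be the largest element of $\mathcal B$ not exceeding $(t+\sigma-c)/\gamma$. Since $V_c^*(\cdot,x)\le x$, we have $Q_c^\dagger(s,a,x)\le c+\gamma x\le t+\sigma$. Hence

$$F(s,t)\ge Q_r^\dagger(s,a,x)=R_r(s,a)+\gamma PV_r^\dagger(\cdot,x)(s,a).$$

If $x=\beta_+$, then $V_r^\dagger(s',\cdot)$ is maximal at $x$. Otherwise $x\ge(t+\sigma-c)/\gamma-\Delta=(t-c)/\gamma+\sigma$. Both cases give (8).

**Step 2: comparison with any policy.** Run a history-dependent policy from $s$, with rewards $r_n$ and costs $c_n$. Set $t_0=t$ and $t_{n+1}=(t_n-c_n)/\gamma$. By (8) and $F\ge0$, the process

$$\sum_{j<n}\gamma^jr_j\mathbf 1\{t_{j+1}\ge0\}+\gamma^nF(s_n,t_n)\mathbf 1\{t_n\ge0\}$$

is a bounded supermartingale. All $t_n$ are non-negative on the event $\{G_c\le t\}$. Therefore $F(s,t)\ge\mathbb E[G_r\mathbf 1\{G_c\le t\}]$.

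Choose a policy with value $V^*(s,\beta)$, and write $y=V_r^*(s,\beta)$. Since $0\le G_r\le H$,

$$y-F(s,t)\le H\,\mathbb P(G_c>t),\qquad\text{so}\qquad\int_0^\infty(y-F(s,t))_+\,dt\le H\beta.\tag{9}$$

**Step 3: concavity.** If $\beta=0$, the first inequality in (9) gives $F(s,0)\ge y$, which implies (1). Otherwise let $\ell+\lambda t$ be a supporting line of $F(s,\cdot)$ at $t=\kappa\beta$. We have $\lambda\ge0$ and $\ell\ge F(s,0)\ge0$.

If $\ell\ge y$, both bounds are immediate. If $\ell<y$, then (9) forces $\lambda>0$ and $(y-\ell)^2/(2\lambda)\le H\beta$. Hence

$$F(s,\kappa\beta)=\ell+\kappa\lambda\beta\ge\ell+\frac{\kappa(y-\ell)^2}{2H}.$$

The minimum of the right side over all real $\ell$ is $y-H/(2\kappa)$. For $\kappa=1$, the right side is non-decreasing on $[0,y]$ because $y\le H$, so it is at least $y^2/(2H)$. ∎

*Proof of part 3.* Fix $n\ge1$ and $\iota\in(0,1)$. Let $\mathcal A=\{0,1\}$, $R_c(s,a)=a$ and $\mathcal B=[0,H]$. The states are $s_0$, the integers $1,\dots,n$, and two absorbing states $g$ and $z$.

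- From $s_0$, both actions lead to $n$ with probability $p$, and to $z$ otherwise.
- From $j\in\{1,\dots,n\}$, action $0$ leads to $z$. Action $1$ leads to $g$ with probability $1/j$, and to $j-1$ otherwise.
- The rewards are $R_r(g,a)=1-\iota+\iota a$ and $R_r(z,a)=\iota a$, and zero elsewhere.

Consider the policy that plays $1$ on $\{1,\dots,n\}$ and $0$ elsewhere. With probability $p$ it reaches $g$, after a number of paid steps uniform on $\{1,\dots,n\}$. Its expected cost is thus at most $\beta:=p(n+1)/2$, and

$$V_r^*(s_0,\beta)\ge p\gamma^{n+1}(1-\iota)H.\tag{10}$$

We now bound $V^\dagger$. Since $M(g)=M(z)=H$, these two states spend any budget they receive: $V_c^\dagger(g,x)=V_c^\dagger(z,x)=x$. Also $V_r^\dagger(z,x)\le\iota H$. We prove by induction on $j$ that

$$q_r\le H(\iota+q_c/j)\qquad\text{for all }q\in Z_{Q^\dagger}(j).\tag{11}$$

It suffices to treat $q=Q^\dagger(j,a,x)$. If $a=0$, then $q_r\le\iota H$. If $a=1$ and $j=1$, then $q_c\ge1$ and $q_r\le H$. If $a=1$ and $j\ge2$, put $b=V_c^\dagger(j-1,x)\le x$. Then

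$$q_c=1+\gamma\Big[\frac xj+\frac{j-1}j\,b\Big]\ge1+\gamma b,$$

$$q_r\le\gamma H\Big[\frac1j+\frac{j-1}j\Big(\iota+\frac b{j-1}\Big)\Big]\le H\Big(\iota+\frac{1+\gamma b}j\Big).$$

This proves (11).

For $q=Q^\dagger(s_0,a,x)$, put $b=V_c^\dagger(n,x)\le x$. Then $q_c\ge\gamma[pb+(1-p)x]\ge\gamma b$. By (11), $q_r\le H(\iota+p\gamma b/n)\le H(\iota+pq_c/n)$. Consequently

$$V_r^\dagger(s_0,\kappa\beta)\le H\Big(\iota+\kappa p^2\,\frac{n+1}{2n}\Big).\tag{12}$$

Take $\iota$ small, then $n$ large, then $\gamma$ close enough to $1$, so that also $\beta\le H$. Inequalities (10) and (12) give the first claim.

For fixed $\gamma$, take $n=\kappa=1$ and $\iota=p^2$. The ratio $V_r^\dagger/V_r^*$ is then at most $2p/(\gamma^2(1-p^2))$, which tends to $0$ with $p$. ∎

### A.4 Proposition 1

*Proof of part 1.* Let $\gamma=1/2$, $\mathcal B=[0,1]$ and $\mathcal A=\{0,1\}$. The state $o$ is absorbing with zero signal. In the states $s_1,s_2,g$, action $a$ costs $a$.

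- At $g$, action $a$ earns $a$ and leads to $o$.
- At $s_2$ there is no reward. Action $0$ leads to $o$. Action $1$ leads to $s_1$ or $g$ with equal probability.
- At $s_1$, one action earns $1/10$ and leads to $o$. The other earns nothing and leads to $s_2$. The action leading to $o$ is $0$ in Model I and $1$ in Model II.

Let $Q$ be a fixed point and $V=V_Q$. Its entries lie in $[0,2]$, and $V(o,x)=0$ and $V(g,x)=(x,x)$. Thus $Q(s_2,0,x)=0$ and $Q(s_2,1,x)=\frac14(N(x),E(x))$, where

$$N(x)=x+V_r(s_1,x),\qquad E(x)=4+x+V_c(s_1,x).$$

Put $\rho=N(1)/E(1)$. Since $V_r(s_1,1)\le1$, we have $0<\rho\le2/5$. By Lemma 1, $N(1)-N(x)\ge1-x$ and $E(1)-E(x)\le2(1-x)$. Hence $N(x)\le\rho E(x)$ for all $x$. Every point $Q(s_2,1,x)$ has cost at least $1$, so

$$V(s_2,x)=(\rho x,x),\qquad\rho=\frac{1+V_r(s_1,1)}{5+V_c(s_1,1)}.\tag{13}$$

In Model I, the values of $Q$ at $s_1$ are $(1/10,0)$ and $(\rho x/2,\,1+x/2)$.

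- If $\rho\le1/5$, then $V(s_1,1)=(1/10,0)$. Equation (13) gives $\rho=11/50>1/5$.
- If $\rho>1/5$, then $V_c(s_1,1)=1$ and $V_r(s_1,1)\le\rho/2$. Equation (13) gives $\rho\le2/11<1/5$.

Both cases are contradictory, so there is no fixed point.

In Model II, the values at $s_1$ are $(\rho x/2,\,x/2)$ and $(1/10,1)$.

- If $\rho\ge1/5$, then $V(s_1,1)=(\rho/2,1/2)$. Equation (13) gives $\rho=1/5$.
- If $\rho<1/5$, then $V(s_1,1)=(1/10,1)$. Equation (13) gives $\rho=11/60$.

Both values are consistent with their case. Each determines $Q$ at every state through the formulas above, and the same computation shows that this $Q$ is a fixed point. ∎

*Proof of part 2.* Let $\gamma=1/2$ and $\mathcal B=[0,2]$. The state $s_0$ leads to $s_1$ with zero signal. At $s_1$, action $0$ has zero signal and leads to the absorbing state $o$ above. Action $1$ has signal $(0,1)$ and leads to $y$. The states $y,y'$ form a cost-free cycle with rewards $1$ and $-2$.

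From $Q_0=0$, the $k$-th reward value at $y$ is $2^{1-k}$ for odd $k$ and $0$ for even $k$. The cost $V_{Q_{k+1},c}(s_1,2)$ is therefore $1$ for odd $k$ and $0$ for even $k$. So $Q_{k+2,c}(s_0,a,2)$ alternates between $1/2$ and $0$. ∎

*Proof of part 3.* Fix an action $a_0$. For $0\le\varepsilon<1/\gamma-1$, let $Q^\varepsilon(s,a,x)$ be $(0,0)$ if $a=a_0$ and $(\varepsilon,1)$ otherwise. Then $Q^\varepsilon\in\mathcal L_\gamma$ and $\|Q^\varepsilon-Q^0\|=\varepsilon$. We have $V_{Q^0}(s,1)=(0,0)$, whereas $V_{Q^\varepsilon}(s,1)=(\varepsilon,1)$ for $\varepsilon>0$. Hence $\|\mathcal TQ^\varepsilon-\mathcal TQ^0\|\ge\gamma$ for all such $\varepsilon>0$. ∎

### A.5 Theorem 3

*Proof.* Write $V_k=V_{Q_k}$, and let $(u_k,m_k)$ and $(v_k,M_k)$ be the corners of $Z_{Q_k}$. Define $\eta_0=\|Q_0-Q^\dagger\|$ and $\eta_{k+1}=\gamma\eta_k+\varepsilon_k$.

**Step 1: the corners.** We claim that, for all $s,a,x,w$,

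$$\langle w,Q_k(s,a,x)\rangle\le h(s,w)+\eta_k\|w\|_1,\qquad v_k\ge v-\eta_k,\qquad m_k\le m+\eta_k.\tag{14}$$

These hold for $k=0$ because $Q^\dagger\in\mathcal C$. The first inequality passes from $k$ to $k+1$ by (4). For the second, Lemma 3 gives

$$v_{k+1}\ge\max_a[R_r+\gamma Pv_k]-\varepsilon_k\ge v-\eta_{k+1}.$$

The third is symmetric.

The first inequality says that every point of $Z_{Q_k}(s)$ is within $\eta_k$ of $K(s)$. In particular, $(v_k,M_k)$ is within $\eta_k$ of some $q\in K(s)$ with $q_r\ge v-2\eta_k$. The same reasoning applies to the other corner. Thus $|v_k-v|\le\eta_k$ and $|m_k-m|\le\eta_k$, and

$$|M_k-M|\le\eta_k+\psi^+(\cdot,2\eta_k),\qquad|u_k-u|\le\eta_k+\psi^-(\cdot,2\eta_k).\tag{15}$$

**Step 2: the intermediate budgets.** Let $e_k(s)$ and $\delta_k(s)$ be the maxima over $(a,x)$ of $|Q_{k,r}-Q_r^\dagger|$ and $|Q_{k,c}-Q_c^\dagger|$. Put

$$\varphi(s,t)=V_r^*(s,m(s)+t)-u(s)\le\psi^-(s,t).$$

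By Lemma 1, $\varphi(s,t)\to0$ as $t\to0$.

Fix $s$, and drop it and the index $k$ from $e_k(s)$ and $\delta_k(s)$. Let $f$ be the frontier function of $Z_{Q^\dagger}(s)$. It is concave, bounded by $V_r^*$, and equal to $u$ at $m$. Hence

$$f(b+t)-f(b)\le f(m+t)-f(m)\le\varphi(t)\qquad(b\ge m).$$

Since $|m_k-m|\le\delta$, the greedy mixture for $Q_k$ at $\beta$ has $Q^\dagger$-cost at most $(\beta\vee m)+2\delta$. Therefore $V_{k,r}(\beta)\le V_r^\dagger(\beta)+\varphi(2\delta)+e$.

For the lower bound there are two cases.

- If $\beta\ge m+\delta$, the greedy mixture for $Q^\dagger$ at $\beta-\delta$ is feasible for $Q_k$ at $\beta$. So $V_{k,r}(\beta)\ge V_r^\dagger(\beta)-\varphi(\delta)-e$.
- If $\beta<m+\delta$, then $V_r^\dagger(\beta)\le u+\varphi(\delta)$, while $V_{k,r}(\beta)\ge u_k$.

Altogether, $|V_{k,r}-V_r^\dagger|\le e+|u_k-u|+\varphi(2\delta)$. Lemma 1 also gives $|V_{k,c}-V_c^\dagger|\le\eta_k+|M_k-M|$. Taking expectations,

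$$\delta_{k+1}(s)\le\eta_{k+1}+\gamma\max_aP|M_k-M|(s,a),\tag{16}$$

$$e_{k+1}(s)\le\varepsilon_k+\gamma\max_aP\big[e_k+|u_k-u|+\varphi(\cdot,2\delta_k(\cdot))\big](s,a).\tag{17}$$

**Step 3: part 1.** Necessity is trivial. For sufficiency, note that $\eta_k\to0$ and that the $Q_k$ are uniformly bounded by (14). By Lemma 3, convergence at $\beta_\pm$ gives $P(M_k-M)\to0$ and $P(u_k-u)\to0$ at every $(s,a)$.

By (14), every limit point of $(v_k(s),M_k(s))$ lies in $K(s)$ and has reward $v(s)$. Thus $\liminf M_k\ge M$, and dominated convergence gives $P(M-M_k)_+\to0$. It follows that

$$P|M_k-M|=P(M_k-M)+2P(M-M_k)_+\to0 .$$

In the same way $\limsup u_k\le u$, and $P|u_k-u|\to0$.

Now (16) gives $\delta_k\to0$ pointwise, so $P\varphi(\cdot,2\delta_k(\cdot))\to0$. By (17) and the reverse Fatou lemma, $e_\infty=\limsup e_k$ satisfies $\|e_\infty\|\le\gamma\|e_\infty\|$. Hence $e_\infty=0$.

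If there are no ties, compactness gives $\psi^\pm(s,t)\to0$ as $t\to0$. The corners then converge by (15). By Lemma 3 and dominated convergence, so do the values at $\beta_\pm$.

**Step 4: part 2.** We have $\eta_k\le\gamma^k\eta_0+H\varepsilon$. By (15) and (16), $\|\delta_k\|=O(\gamma^{\alpha k}+\varepsilon^\alpha)$. By (15) and (17),

$$\|e_{k+1}\|\le\gamma\|e_k\|+\varepsilon+\eta_k+\Psi^-(2\eta_k)+\Psi^-(2\|\delta_k\|)=\gamma\|e_k\|+O\big(\gamma^{\alpha\alpha'k}+\varepsilon^{\alpha\alpha'}\big).$$

Summing this recursion proves the claim.

**Step 5: part 3.** As in Step 4, $\|\delta_k\|=O(\gamma^{\alpha k})$. By Lemma 3 and induction from $Q_0=0$, we have $m_k=0$ and

$$u_{k+1}(s)=\max_{a:\,R_c(s,a)=0}[R_r+\gamma Pu_k](s,a).$$

By (5), $u$ is the fixed point of this recursion, so $\|u_k-u\|\le\gamma^k\|u\|$.

Let $\Lambda=2H\|R_r\|/c_0$. The quantity $R_r+\gamma Pu-u$ is non-positive for zero-cost actions. For the other actions it is at most $2H\|R_r\|\le\Lambda R_c$. Hence $u\ge\max_a[R_r-\Lambda R_c+\gamma Pu]$, and (4) gives $h(\cdot,(1,-\Lambda))\le u$. This means that $\varphi(s,t)\le\Lambda t$.

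Inequality (17) now reads $\|e_{k+1}\|\le\gamma\|e_k\|+O(\gamma^{\alpha k})$, which gives the rate. ∎

### A.6 Corollary 1

*Proof.* Fix $w,w'\in\mathbb R^2$ and $z>0$. If $q\in K(s)$ and $\langle w,q\rangle\ge h(s,w)-t$, then

$$h(s,w\pm zw')\ge h(s,w)-t\pm z\langle w',q\rangle .$$

For all such $q$, the number $\langle w',q\rangle$ therefore lies in one interval of length

$$\omega(s,t)=\frac{h(s,w+zw')+h(s,w-zw')-2h(s,w)+2t}{z}\ \ge0.$$

The function $J(w)=\int h(s,w)\,\mu(ds)$ is finite and convex, and

$$\sup_{s,a}P\omega(\cdot,t)(s,a)\le D\,\frac{J(w+zw')+J(w-zw')-2J(w)+2t}{z}.\tag{18}$$

By Alexandrov's theorem, a finite convex function on $\mathbb R^d$ has a second-order Taylor expansion at almost every point. At such a point the second difference in (18) is $O(z^2)$. The choice $z=\sqrt t$ then bounds (18) by $O(\sqrt t)$ for small $t$. For larger $t$ the moduli $\Psi^\pm$ are bounded, and their value at $t=0$ is zero by monotonicity.

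For part 1, let $w_r,w_c$ be the rows of $W$. For almost every $W$, the function $J$ has such an expansion at both $w_r$ and $-w_c$. The choice $(w,w')=(w_r,w_c)$ bounds $\Psi^+$ for the signal $WR$, and $(w,w')=(-w_c,w_r)$ bounds $\Psi^-$. Part 2 of Theorem 3 applies with $\alpha=\alpha'=1/2$.

For part 2, apply Alexandrov's theorem to the function of one variable $\theta\mapsto J(1,-\theta)$, and take $w=(1,-\theta)$ and $w'=(0,1)$. This gives $\Psi^+(t)=O(\sqrt t)$ for almost every $\theta$. Part 3 of Theorem 3 applies with $\alpha=1/2$. ∎
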